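\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Spectrahedra and finite free convolution]
{A spectrahedral representation for finite free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the extreme roots of the finite free convolution of the characteristic polynomials of Hermitian matrices $A_1,\dots,A_n$ are the extreme eigenvalues of a Hermitian matrix that depends linearly on $(A_1,\dots,A_n)$. The proof rests on a closure theorem for spectrahedral hyperbolicity cones under Lieb--Sokal contraction of variables of degree one. The same theorem gives the generalized Lax conjecture for mixed characteristic polynomials with fixed covariances, and for all iterated derivatives of the determinant in positive semidefinite directions.
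\end{abstract}
\maketitle

\section{Introduction}

The finite free convolution $\boxplus_d$ is an operation on polynomials of degree $d$ that goes back to Walsh \cite{Wal}. Marcus, Spielman and Srivastava \cite{MSS} identified it as an expected characteristic polynomial. If $A_1,\dots,A_n$ are Hermitian $d\times d$ matrices, $\chi_A(z)=\det(zI-A)$, and $U_1,\dots,U_n$ are independent Haar unitaries, then
\begin{equation}\label{haar}
(\chi_{A_1}\boxplus_d\cdots\boxplus_d\chi_{A_n})(z)=\E\det\Big(zI-\sum_{i=1}^n U_iA_iU_i^*\Big).
\end{equation}
The roots of this polynomial are real. In the method of interlacing families \cite{MSS2,MSS4}, the quantity to be controlled is the largest root of polynomials of this kind.

Arizmendi and Perales \cite{AP} proved a Berry--Esseen theorem for $\boxplus_d$, and presented it as one of many properties of free probability that hold already in finite degree. This note is about another such property. A free convolution is the distribution of a sum of operators, and the endpoints of its support are the endpoints of the spectrum of that sum. In \eqref{haar}, on the other hand, the expectation is taken before the roots, and the roots are not presented as the spectrum of a sum. For two given polynomials one can find matrices in finite free position \cite{Mar} (see also \cite{ALR}), but their relative position depends on both polynomials.

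We show that the extreme roots do come from a sum in which each term is a fixed linear function of its own matrix. Write $M_d$ for the complex $d\times d$ matrices, and $\lmax$, $\lmin$ for the extreme eigenvalues of a matrix or the extreme roots of a polynomial.

\begin{thm}\label{main}
For all $d,n\geq1$ there exist $N\leq(d+nd^2)^{2^{nd^2}}$ and unital completely positive maps $\Phi_1,\dots,\Phi_n:M_d\to M_N$ with the following property. For any Hermitian $A_1,\dots,A_n\in M_d$, put
$$p=\chi_{A_1}\boxplus_d\cdots\boxplus_d\chi_{A_n},\qquad X=\Phi_1(A_1)+\cdots+\Phi_n(A_n).$$
Then $\lmax(p)=\lmax(X)$, $\lmin(p)=\lmin(X)$, and $p$ divides $\chi_X$.
\end{thm}

In geometric terms, \eqref{haar} is a hyperbolic polynomial in $(z,A_1,\dots,A_n)$, and Theorem \ref{main} says that its hyperbolicity cone is \emph{spectrahedral}: it is described by a linear matrix inequality, with no auxiliary variables.

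The generalized Lax conjecture asserted this for every hyperbolic polynomial. It holds in three variables, by the theorem of Helton and Vinnikov \cite{HV,LPR}. Br\"and\'en \cite{Bra} proved it for the elementary symmetric polynomials, extending work of Sanyal \cite{San}, and Amini \cite{Ami} proved it for multivariate matching polynomials. Kummer \cite{Kum}, extending work of Saunderson \cite{Sau}, proved it for the repeated derivatives of the real symmetric determinant in the direction of the identity. Recently Kummer and Netzer \cite{KN} settled the strictly hyperbolic case, while a counterexample to the general conjecture was announced in \cite{OAI}. The polynomial \eqref{haar} is not strictly hyperbolic when $d\geq3$.

We deduce Theorem \ref{main} from a closure property of spectrahedral cones. Hyperbolicity cones are taken to be open; the definitions are in Section \ref{sec:hyp}.

\begin{thm}\label{closure}
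Let $F(x,u,v)$, with $x$ in a real vector space and $u,v\in\R^k$, be a hyperbolic polynomial with a spectrahedral hyperbolicity cone $\Lambda$. Suppose that
\begin{enumerate}
\item $F$ has degree at most one in each $u_j$ and in each $v_j$;
\item the coordinate vectors of these $2k$ variables lie in $\overline\Lambda$;
\item $\Lambda$ contains a point of the form $(e,\xi,-\xi)$.
\end{enumerate}
Then
\begin{equation}\label{contraction}
h(x)=\prod_{j=1}^k\Big(\frac{\partial}{\partial u_j}+\frac{\partial}{\partial v_j}\Big)F(x,u,v)\Big|_{u=v=0}
\end{equation}
is either zero, or hyperbolic with respect to $e$ with a spectrahedral hyperbolicity cone.
\end{thm}

We call \eqref{contraction} the \emph{contraction} of $F$. That it preserves hyperbolicity is a form of the Lieb--Sokal lemma \cite{LS}, on which the theory of stability preservers of Borcea and Br\"and\'en \cite{BB1} is built. The new assertion is that it preserves spectrahedrality. Since many hyperbolic polynomials are contractions of determinants, this has further consequences. Below, $\partial_B$ is the derivative in the direction $B$.

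\begin{thm}\label{more}
\begin{enumerate}
\item Let $B_1,\dots,B_r\in M_m$ be positive semidefinite. If the polynomial $\partial_{B_1}\cdots\partial_{B_r}\det$ on the Hermitian matrices is not zero, then its hyperbolicity cone with respect to $I$ is spectrahedral.
\item Let $\eta_1,\dots,\eta_n$ be independent random vectors in $\C^m$ with finite second moments. There is a linear map $L$ with Hermitian values, depending only on the matrices $\E\,\eta_i\eta_i^*$, such that for all Hermitian $A$ and all $t\in\R^n$ the largest root of the mixed characteristic polynomial
$$\E\det\Big(zI-A-\sum_{i=1}^nt_i\eta_i\eta_i^*\Big)$$
is $\lmax(L(A,t))$.
\item Let $T$ be a linear map of rank at least three on the real polynomials of degree at most $d$. Suppose that it sends monic real-rooted polynomials of degree $d$ to monic real-rooted polynomials of a fixed degree $m$. Then there is an affine map $L$ with Hermitian values such that $\lmax(T\chi_A)=\lmax(L(A))$ for all Hermitian $A\in M_d$.
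\end{enumerate}
\end{thm}

The theorems of Br\"and\'en and Kummer quoted above are the case $B_1=\dots=B_r=I$ of (1), restricted to diagonal and to real symmetric matrices. In (1) the directions may be different and need not commute. Amini's theorem is recovered in Remark \ref{examples}.

The main step is an exact description of the cone of a contraction (Lemma \ref{cone}). It uses one auxiliary scalar, which is bounded from below by one matrix inequality and from above by another. Projections of spectrahedra are not spectrahedra in general, but a scalar of this kind can be eliminated by a Kronecker sum of Schur complements. Kronecker sums were used to add extreme eigenvalues by Nie, Parrilo and Sturmfels \cite{NPS}. The recursion is in the spirit of Godsil's path tree \cite{God} and of the constructions in \cite{Ami,Bra}.

Section 2 collects the background. Theorem \ref{closure} is proved in Section 3, and Theorems \ref{main} and \ref{more} are derived from it in Section 4.

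\section{Preliminaries}

\subsection{Finite Free Convolution}
For $p(z)=\sum_{i=0}^d(-1)^ia_i^pz^{d-i}$ and $q(z)=\sum_{i=0}^d(-1)^ia_i^qz^{d-i}$ one defines
$$(p\boxplus_dq)(z)=\sum_{r=0}^d(-1)^rz^{d-r}\sum_{i+j=r}\frac{(d-i)!\,(d-j)!}{d!\,(d-r)!}\,a_i^pa_j^q.$$
We only need formula \eqref{haar}. It is proved in \cite{MSS} for $n=2$, and follows for all $n$ by conditioning and bilinearity.

\subsection{Hyperbolic polynomials and spectrahedral cones}\label{sec:hyp}
All vector spaces are finite dimensional. A homogeneous real polynomial $F$ on a real vector space $E$ is \emph{hyperbolic with respect to} $e$ if $F(e)>0$ and $z\mapsto F(ze-x)$ has only real roots for every $x\in E$. Its \emph{hyperbolicity cone} is the connected component of $e$ in $\{F\neq0\}$. By G\aa rding's theorem \cite{Gar}, this cone is convex and $F$ is hyperbolic with respect to each of its points. So the following definition describes the same objects.

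\begin{defi}
A \emph{hyperbolic pair} $(F,\Lambda)$ consists of a homogeneous real polynomial $F$ on $E$ and a nonempty open convex cone $\Lambda\subset E$, such that $F>0$ on $\Lambda$, $F=0$ on $\partial\Lambda$, and
$$F(w+ix)\neq0\qquad\text{for all }w\in E,\ x\in\Lambda.$$
A variable is a \emph{port} of the pair if $F$ has degree at most one in it and its coordinate vector lies in $\overline\Lambda$.
\end{defi}

Positive constants are allowed, with $\Lambda=E$. Increasing a port does not lead out of $\Lambda$, because $\Lambda+\overline\Lambda\subset\Lambda$. If $F$ is not constant and $e\in\Lambda$, then
\begin{equation}\label{toproot}
ze-x\in\Lambda\quad\Longleftrightarrow\quad z\text{ exceeds all roots of }s\mapsto F(se-x).
\end{equation}

A \emph{pencil} of size $N$ is a linear map $L$ from $E$ to the Hermitian $N\times N$ matrices. The pair $(F,\Lambda)$, or its cone, is \emph{spectrahedral} if $\Lambda=\{x:L(x)\succ0\}$ for some pencil $L$. In that case $\overline\Lambda=\{x:L(x)\succeq0\}$, so the coefficient of a port in $L$ is positive semidefinite. A matrix of size zero counts as positive definite. Real symmetric pencils define the same cones, at the cost of doubling the size.

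If a pencil $L$ is positive definite somewhere, then $(\det L,\{L\succ0\})$ is a spectrahedral pair. The product of two spectrahedral pairs in disjoint sets of variables is a spectrahedral pair, whose pencil is the direct sum. So is the pullback of a spectrahedral pair by a linear map whose range meets the cone.

A linear map between matrix algebras is \emph{completely positive} if it has the form $A\mapsto\sum_jW_j^*AW_j$. Suppose that one of the variables of a pencil is a Hermitian matrix $A$. We say that the pencil is \emph{completely positive in} $A$ if it has this form when the other variables are set to zero. Direct sums preserve this property.

\subsection{Real-rootedness preservers}
A nonzero real polynomial $G(z,y)$ is \emph{stable} if it does not vanish when $\im z>0$ and $\im y>0$. The next two results are used only for Theorem \ref{more}(3). The second is a consequence of the Helton--Vinnikov theorem.

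\begin{prop}[\cite{BB2}]\label{symbol}
Let $T$ be a linear map from the real polynomials in $z$ of degree at most $d$ to $\R[z]$, which sends each real-rooted polynomial to a real-rooted polynomial or to zero. If $T$ has rank at least three, then $T[(z+y)^d]$ or $T[(z-y)^d]$ is stable.
\end{prop}

\begin{prop}[\cite{BB3}]\label{lax}
A real stable polynomial $G(z,y)$ of total degree $l$ can be written as $\pm\det(zP+yQ+C)$, where $P,Q,C$ are Hermitian $l\times l$ matrices and $P,Q\succeq0$.
\end{prop}

\section{Proof of Theorem \ref{closure}}

We begin with two lemmas that compute hyperbolicity cones. Neither assumes spectrahedrality.

\begin{lem}\label{projection}
Let $(F,\Lambda)$ be a hyperbolic pair on $E\times\R$ whose last variable $u$ is a port, and suppose that $G=\partial F/\partial u$ is not zero. Let $\Lambda'$ be the projection of $\Lambda$ to $E$. Then $(G,\Lambda')$ is a hyperbolic pair on $E$, and
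\begin{equation}\label{epigraph}
\Lambda=\{(x,u):x\in\Lambda',\ F(x,u)>0\}.
\end{equation}
\end{lem}

\begin{proof}
The set $\Lambda'$ is a nonempty open convex cone. Let $x\in\Lambda'$ and $w\in E$. There is $s_0$ such that $(x',s)\in\Lambda$ for all $x'$ near $x$ and all $s\geq s_0$. Hence, for large $s$, the polynomials $F(\,\cdot\,,is)/(is)$ have no zeros in a fixed complex ball around $w+ix$. They converge to $G$ as $s\to\infty$, so $G(w+ix)\neq0$ by Hurwitz's theorem. Taking $w=0$ gives $G(x)\neq0$. Since $G(x)=\lim F(x,s)/s\geq0$, we have $G>0$ on $\Lambda'$.

Suppose that $G(x_0)>0$ at some $x_0\in\partial\Lambda'$, and take $x_1\in\Lambda'$. Then $G$ is positive on the compact segment $[x_0,x_1]$. For large $s$ we therefore have $F>0$ on $[x_0,x_1]\times\{s\}$ and $(x_1,s)\in\Lambda$. As $F$ vanishes on $\partial\Lambda$, this forces $(x_0,s)\in\Lambda$, a contradiction. So $G=0$ on $\partial\Lambda'$.

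Finally, if $x\in\Lambda'$ and $F(x,u)>0$, then $F$ is positive on the ray $\{x\}\times[u,\infty)$. This ray meets $\Lambda$, so it lies in $\Lambda$. The other inclusion in \eqref{epigraph} is clear.
\end{proof}

\begin{lem}\label{cone}
Let $(F,\Lambda)$ be a hyperbolic pair on $E\times\R^2$ with ports $u,v$, and write
\begin{equation}\label{abc}
F(x,u,v)=uv\,a(x)+u\,b(x)+v\,c(x)+F(x,0,0).
\end{equation}
Suppose that $a$ is not zero and that $(e,\xi,-\xi)\in\Lambda$. Let $\Lambda_1$ and $\Lambda_2$ be the projections of $\Lambda$ to the variables $(x,u)$ and $(x,v)$, and put
\begin{equation}\label{gamma}
\Gamma=\{x\in E:(x,t)\in\Lambda_1\text{ and }(x,-t)\in\Lambda_2\text{ for some }t\in\R\}.
\end{equation}
Then $(b+c,\Gamma)$ is a hyperbolic pair, and $e\in\Gamma$.
\end{lem}

\begin{proof}
By \eqref{gamma}, $\Gamma$ is an open convex cone containing $e$. Let $\Lambda_0$ be the projection of $\Lambda$ to $E$. Apply Lemma \ref{projection} to one port and then to the other, in both orders. We find that $(ua+c,\Lambda_1)$, $(va+b,\Lambda_2)$ and $(a,\Lambda_0)$ are hyperbolic pairs, and that
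\begin{equation}\label{halves}
\Lambda_1=\Big\{(x,u):x\in\Lambda_0,\ u>-\frac{c(x)}{a(x)}\Big\},\quad
\Lambda_2=\Big\{(x,v):x\in\Lambda_0,\ v>-\frac{b(x)}{a(x)}\Big\}.
\end{equation}
Thus, with $h=b+c$,
$$\Gamma=\{x\in\Lambda_0:h(x)>0\}.$$

We check that $h(x_0)=0$ for $x_0\in\partial\Gamma$. This is clear if $x_0\in\Lambda_0$. Otherwise $x_0\in\partial\Lambda_0$, so $a(x_0)=0$. The sets \eqref{halves} are convex, so $b/a$ and $c/a$ are concave on $\Lambda_0$. Hence $h/a$ is bounded above on $\Lambda_0$ by an affine function $\ell$. On $\Gamma$ we then have $0<h\leq\ell a$, and letting $x\to x_0$ gives $h(x_0)=0$.

Now let $\zeta=w+ix$ with $w\in E$ and $x\in\Gamma$. Then $a(\zeta)\neq0$, and $ua+c$ vanishes at $(\zeta,u_0)$, where $u_0=-c(\zeta)/a(\zeta)$. Therefore $(x,\im u_0)\notin\Lambda_1$. By \eqref{halves} this means
$$\im\frac{c(\zeta)}{a(\zeta)}\geq\frac{c(x)}{a(x)}.$$
The same holds with $b$ in place of $c$. Adding the two inequalities, we get $\im(h(\zeta)/a(\zeta))\geq h(x)/a(x)>0$, so $h(\zeta)\neq0$.
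\end{proof}

The next lemma removes the quantifiers in \eqref{gamma}. Its first part is a standard form of Finsler's lemma.

\begin{lem}\label{eliminate}
Let $L$ and $M$ be pencils on $E$ of sizes $N_1$ and $N_2$, and let $P$ and $Q$ be positive semidefinite matrices of these sizes.
\begin{enumerate}
\item We have $L(x)+tP\succ0$ for some $t\in\R$ if and only if the compression of $L(x)$ to $\ker P$ is positive definite.
\item If $P\neq0$ and $Q\neq0$, there is a pencil $K$ of size at most $N_1N_2$ such that
$$K(x)\succ0\quad\Longleftrightarrow\quad L(x)+tP\succ0\text{ and }M(x)-tQ\succ0\text{ for some }t\in\R.$$
Moreover, $K(x)$ is the image of $L(x)\oplus M(x)$ under a fixed completely positive map.
\end{enumerate}
\end{lem}

\begin{proof}
After constant congruences we may assume that $P=I_r\oplus0$ and $Q=I_s\oplus0$. Write $L=(L_{ij})$ and $M=(M_{ij})$ in the corresponding $2\times2$ block forms. Then $L+tP\succ0$ if and only if $L_{22}\succ0$ and $S_L+tI_r\succ0$, where
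$$S_L=L_{11}-L_{12}L_{22}^{-1}L_{21}$$
is the Schur complement. This proves (1). It also shows that the right side of (2) is equivalent to
\begin{equation}\label{schur}
L_{22}\succ0,\qquad M_{22}\succ0,\qquad\lmin(S_L)+\lmin(S_M)>0.
\end{equation}
Define
$$K=\begin{pmatrix}
L_{11}\otimes I_s+I_r\otimes M_{11}&L_{12}\otimes I_s&I_r\otimes M_{12}\\
L_{21}\otimes I_s&L_{22}\otimes I_s&0\\
I_r\otimes M_{21}&0&I_r\otimes M_{22}
\end{pmatrix}.$$
Since $r,s\geq1$, the last two diagonal blocks are positive definite exactly when $L_{22}$ and $M_{22}$ are. The Schur complement with respect to these two blocks is $S_L\otimes I_s+I_r\otimes S_M$, whose least eigenvalue is $\lmin(S_L)+\lmin(S_M)$. So $K\succ0$ is also equivalent to \eqref{schur}.

The size of $K$ is $N_1N_2-(N_1-r)(N_2-s)$. It is the sum of $L\otimes I_s$, placed on the first and second blocks, and $I_r\otimes M$, placed on the first and third. This gives the last assertion.
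\end{proof}

We can now prove Theorem \ref{closure}, in a form that keeps track of the pencil.

\begin{prop}\label{precise}
Let $(F,\Lambda)$ be a spectrahedral pair on $E\times\R^k\times\R^k$, with a pencil $L$ of size $N$. Suppose that all $u_j,v_j$ are ports, that $(e,\xi,-\xi)\in\Lambda$, and that the contraction $h$ in \eqref{contraction} is not zero. Then there is a spectrahedral pair $(h,\Gamma)$ with $e\in\Gamma$. It has a pencil of size at most $N^{2^k}$, which is the image of $L(x,0,0)$ under a fixed completely positive map. Every port of $F$ among the variables $x$ is a port of $h$.
\end{prop}

\begin{proof}
It suffices to treat $k=1$, since the conclusion allows us to contract the pairs $(u_j,v_j)$ one at a time. Use the notation \eqref{abc}, and write $L(x,u,v)=L(x,0,0)+uP+vQ$ with $P,Q\succeq0$.

Suppose first that $a$ is not zero, and take $\Gamma$ from Lemma \ref{cone}. By Lemma \ref{eliminate}(1), the cone $\Lambda_1$ is described by the compression of $L(x,0,0)+uP$ to $\ker Q$. Likewise $\Lambda_2$ is described by the compression of $L(x,0,0)+vQ$ to $\ker P$. The coefficients of $u$ and $v$ in these compressions are not zero, because \eqref{halves} bounds $u$ and $v$ from below. Lemma \ref{eliminate}(2) now gives a pencil for $\Gamma$ of the required form and of size at most $N^2$.

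Suppose next that $a=0$. Substituting $u=s+t$ and $v=s-t$, we get
$$F=s\,h(x)+t\,(b-c)(x)+F(x,0,0),$$
and $s$ is a port. By Lemma \ref{projection}, the projection of $\Lambda$ to the variables $(x,t)$ is a hyperbolicity cone of $h$. As $h$ does not involve $t$, this cone is $\Gamma\times\R$ for a hyperbolic pair $(h,\Gamma)$ on $E$. Setting $t=0$ and using Lemma \ref{eliminate}(1), we see that $\Gamma$ is described by the compression of $L(x,0,0)$ to $\ker(P+Q)$.

In both cases $\Gamma$ contains every $x$ with $(x,\xi,-\xi)\in\Lambda$. In particular $e\in\Gamma$. If $(f,0,0)\in\overline\Lambda$, then $e+\tau f\in\Gamma$ for all $\tau>0$, and so $f\in\overline\Gamma$. Contraction does not increase the degree in any variable, so ports are preserved.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{more}}

Throughout this section, $\{1,\dots,k\}$ is divided into blocks of sizes $k_1,\dots,k_r$. For a polynomial in $y_1,\dots,y_k$ and possibly other variables, $\Sym$ denotes the average over the permutations of the $y_j$ within each block.

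We first show that this operation preserves spectrahedrality. The reduction to transpositions is the one used for stability in \cite{BBL} and for expected characteristic polynomials in \cite{MSS4}.

\begin{lem}\label{symmetrize}
Let $(f,\Lambda)$ be a spectrahedral pair on $E\times\R^k$, with a pencil of size $N$. Suppose that $y_1,\dots,y_k$ are ports and that $(e,\mathbf1)\in\Lambda$, where $\mathbf1=(1,\dots,1)$. Then $\Sym f$ is hyperbolic with respect to $(e,\mathbf1)$, its cone is spectrahedral, and the $y_j$ are ports. The new pencil has size at most $(N+2s)^{4^s}$, where $s=\sum_b\binom{k_b}{2}$. If the old pencil is completely positive in a matrix variable belonging to $E$, so is the new one.
\end{lem}

\begin{proof}
By a swap we mean a random permutation that is a given transposition with some probability $\theta$, and the identity otherwise. A uniform permutation of $\{1,\dots,l\}$ is a product of $\binom l2$ independent swaps. Indeed, permute $\{1,\dots,l-1\}$ uniformly, and then for $j=l,l-1,\dots,2$ exchange the positions $j-1$ and $j$ with probability $(j-1)/j$. This carries $l$ to a uniform position, independently of the order of the other letters.

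So it is enough to treat one swap, say of $y_1$ and $y_2$. Let $R$ be a plane rotation through an angle whose squared sine is $\theta$, and let
\begin{align*}
g(y_1,y_2,v_1,v_2)&=\det\big(\diag(y_1,y_2)+R\diag(v_1,v_2)R^*\big)\\
&=(1-\theta)(y_1+v_1)(y_2+v_2)+\theta(y_2+v_1)(y_1+v_2).
\end{align*}
This gives a spectrahedral pair with four ports. Consider
$$F=f(x,u_1,u_2,y_3,\dots,y_k)\,g(y_1,y_2,v_1,v_2).$$
For small $\varepsilon>0$, its cone contains the point with $x=e$, $y=\mathbf1$ and $u_j=-v_j=1-\varepsilon$. If $\varphi$ is affine, the contraction of $\varphi(u)(y+v)$ is $\varphi(y)$. Hence the contraction of $F$ is
$$(1-\theta)f(x,y_1,y_2,y_3,\dots,y_k)+\theta f(x,y_2,y_1,y_3,\dots,y_k),$$
which is positive at $(e,\mathbf1)$. Proposition \ref{precise} gives all the assertions for this polynomial, with a pencil of size at most $(N+2)^4$. Now repeat the argument for each of the $s$ swaps.
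\end{proof}

\begin{prop}\label{expected}
Let $V$ be an $m\times k$ complex matrix, with $m\geq1$, and let $U$ be Haar distributed in the block diagonal group $U(k_1)\times\dots\times U(k_r)$. Then the polynomial
$$H(A_0,A)=\E\det(A_0+VUAU^*V^*),$$
in the Hermitian matrices $A_0\in M_m$ and $A\in M_k$, is hyperbolic with respect to $(I,0)$, and its cone is spectrahedral. There are completely positive maps $\Psi_0:M_m\to M_N$ and $\Psi:M_k\to M_N$ such that the largest and smallest roots of
$$z\mapsto\E\det(zI-A_0-VUAU^*V^*)$$
are the largest and smallest eigenvalues of $\Psi_0(A_0)+\Psi(A)$. One can take $N\leq(m+\kappa)^{2^\kappa}$, where $\kappa=\sum_bk_b^2$.
\end{prop}

\begin{proof}
For $u,v\in\R^k$ put
$$F_0(A_0,u)=\det(A_0+V\diag(u)V^*),\qquad G(A,v)=\Sym\det(A+\diag(v)).$$
Each $u_j$ multiplies a positive semidefinite matrix of rank at most one, so it is a port of $F_0$. By Lemma \ref{symmetrize}, $G$ has a spectrahedral cone containing $(0,\mathbf1)$, and the $v_j$ are ports. For small $\varepsilon>0$, the cone of $F_0G$ contains the point with $A_0=I$, $A=0$, $u=-\varepsilon\mathbf1$ and $v=\varepsilon\mathbf1$.

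We claim that $H$ is the contraction of $F_0G$. Expanding in complementary minors and using the Cauchy--Binet formula, we can write, for all $B\in M_k$,
\begin{equation}\label{minors}
\det(A_0+VBV^*)=\sum_{|S|=|S'|}c_{S,S'}(A_0)\det B_{S,S'},
\end{equation}
where $S$ and $S'$ range over subsets of $\{1,\dots,k\}$. Taking $B=\diag(u)$ shows that $c_{S,S}(A_0)$ is the coefficient of $\prod_{j\in S}u_j$ in $F_0$.

Now take $B=UAU^*$. Its law is invariant under conjugation by diagonal unitaries, so $\E\det B_{S,S'}=0$ for $S\neq S'$. Moreover
$$\E\det(B+\diag(v))=G(A,v).$$
Indeed, both sides are affine in each $v_j$ and symmetric within each block. Such polynomials are determined by their values on the vectors $v$ that are constant on the blocks, and for these $U$ commutes with $\diag(v)$. It follows that $\E\det B_{S,S}$ is the coefficient of $\prod_{j\notin S}v_j$ in $G$. Taking expectations in \eqref{minors} proves the claim.

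Since $H(I,0)=1$, Proposition \ref{precise} applies. It gives a pencil $\Psi_0(A_0)+\Psi(A)$ for the cone of $H$, with $\Psi_0$ and $\Psi$ completely positive. With $s$ as in Lemma \ref{symmetrize} we have $k+2s=\kappa$, so the size is at most $(m+\kappa^{4^s})^{2^k}\leq(m+\kappa)^{2^\kappa}$.

As $\Psi_0(I)\succ0$, a congruence makes $\Psi_0(I)=I$. By \eqref{toproot}, a real number $z$ exceeds all the roots in question if and only if $zI-\Psi_0(A_0)-\Psi(A)\succ0$. This identifies the largest root. For the smallest, replace $(A_0,A)$ by $(-A_0,-A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In Proposition \ref{expected} take $m=d$, $n$ blocks of size $d$, and $V=(I\ I\ \cdots\ I)$. Let $\Phi_i$ be the restriction of $\Psi$ to the $i$th diagonal block. Put $A_0=0$ and $A=A_1\oplus\dots\oplus A_n$. By \eqref{haar} we obtain $\lmax(p)=\lmax(X)$ and $\lmin(p)=\lmin(X)$. If $A_i=I$ and the other matrices are zero, then $p=(z-1)^d$. Hence $\Phi_i(I)=I$.

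For the divisibility, regard $p$ and $\chi_X$ as polynomials in $z$ and the real coordinates of $A_1,\dots,A_n$. Both are monic in $z$. The polynomial $p$ is irreducible, because it is homogeneous and its restriction to $A_2=\dots=A_n=0$ is the irreducible polynomial $\det(zI-A_1)$. For every choice of the $A_i$ the two polynomials have a common root, so their resultant in $z$ vanishes identically. By Gauss's lemma, $p$ divides $\chi_X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{more}]
(1) Write each $B_b$ as a sum of $k_b$ positive semidefinite matrices of rank one. Number all these matrices as $R_1,\dots,R_k$, so that the $b$th block corresponds to $B_b$. Let
$$F_0(X,u)=\det\Big(X+\sum_{j=1}^ku_jR_j\Big),\qquad G(v)=\prod_{b=1}^re_{k_b-1}(v^{(b)}),$$
where $v^{(b)}$ is the $b$th block of $v$ and $e_l$ is the elementary symmetric polynomial of degree $l$. The polynomial $G$ is a positive multiple of the symmetrization of a squarefree monomial, so Lemma \ref{symmetrize} applies to it. Thus $F_0G$ has a spectrahedral cone containing $(I,-\varepsilon\mathbf1,\varepsilon\mathbf1)$ for small $\varepsilon>0$, and all $u_j,v_j$ are ports. Each monomial of $G$ omits exactly one variable from each block. So the contraction of $F_0G$ is $\partial_{B_1}\cdots\partial_{B_r}\det$, and we apply Theorem \ref{closure}.

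(2) We have $\det(M-t\eta\eta^*)=\det M-t\Tr(\operatorname{adj}(M)\,\eta\eta^*)$. By independence, the expectation therefore depends only on the matrices $\Sigma_i=\E\,\eta_i\eta_i^*$. Fix a unit vector $f\in\C^m$. We may replace $\eta_i$ by $V_iU_if$, where $V_i=(m\Sigma_i)^{1/2}$ and the $U_i$ are independent Haar unitaries. Now apply Proposition \ref{expected} with $V=(V_1\ \cdots\ V_n)$, and put
$$L(A,t)=\Psi_0(A)+\Psi(t_1ff^*\oplus\dots\oplus t_nff^*).$$

(3) Every real-rooted polynomial of degree at most $d$ is a limit of real multiples of monic real-rooted polynomials of degree $d$. By Hurwitz's theorem, $T$ satisfies the hypothesis of Proposition \ref{symbol}. Composing $T$ with $p(z)\mapsto(-1)^dp(-z)$ exchanges the two cases of that proposition, and only replaces $A$ by $-A$. So we may assume that $G(z,y)=T[(z+y)^d]$ is stable. It is monic of degree $m$ in $z$, and has degree at most $d$ in $y$.

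Write $G=\pm\det(zP+yQ+C)$ as in Proposition \ref{lax}. The size of the matrices equals the total degree, so $P+Q\succ0$. In particular $Q$ is positive definite on $\ker P$. The coefficient of $z^{\rank P}$ in $G$ is a nonzero multiple of the determinant of the compression of $yQ+C$ to $\ker P$. It therefore has degree $\dim\ker P$ in $y$. It is also the leading coefficient in $z$, which is $1$. Hence $P$ is invertible and of size $m$. In the same way, $\rank Q=\deg_yG\leq d$. After a congruence we obtain
$$G(z,y)=\det(zI+C+yVV^*),$$
with a new Hermitian matrix $C$ and an $m\times d$ matrix $V$.

Let $U$ be Haar distributed in $U(d)$. We claim that
$$(T\chi_A)(z)=\E\det(zI+C-VUAU^*V^*).$$
By \eqref{minors} and the computation following it, the right side, like the left, is a linear function of the coefficients of $\chi_A$. The two sides agree for $A=-yI$, and the polynomials $(z+y)^d$ span all polynomials of degree at most $d$. This proves the claim. By Proposition \ref{expected} we may take $L(A)=\Psi(A)-\Psi_0(C)$.
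\end{proof}

In free probability the summands are images of the $A_i$ under homomorphisms. We now show that this part of the picture cannot be added to Theorem \ref{main}.

\begin{prop}
Let $d,n\geq2$, and let $\Phi_1,\dots,\Phi_n:M_d\to M_N$ be any unital completely positive maps for which $\lmax(p)=\lmax(X)$ always holds, in the notation of Theorem \ref{main}. Then $\Phi_1$ and $\Phi_2$ are not both multiplicative. Moreover, for some $A_1,\dots,A_n$ the matrix $X$ has an eigenvalue that is not a root of $p$.
\end{prop}

\begin{proof}
Suppose that both maps are multiplicative. For rank one projections $P,Q\in M_d$ we have
$$\chi_P\boxplus_d\chi_Q=z^{d-2}\big((z-1)^2-1/d\big).$$
Thus the projections $\hat P=\Phi_1(P)$ and $\hat Q=\Phi_2(Q)$ satisfy
$$1+\|\hat P\hat Q\|\leq\|\hat P+\hat Q\|=1+d^{-1/2},$$
so $\hat Q\hat P\hat Q\preceq\hat Q/d$. Summing over $d$ mutually orthogonal choices of $P$ gives $\hat Q$ on both sides, so each of these inequalities is an equality. By linearity,
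$$\hat Q\,\Phi_1(A)\,\h at Q=\tfrac1d\Tr(A)\,\hat Q\qquad(A\in M_d).$$
Hence $A\otimes\eta\mapsto\Phi_1(A)\eta$ is an isometry from $M_d\otimes\operatorname{ran}\hat Q$ into $\C^N$, where $M_d$ has the normalized trace inner product. Since $\hat Q$ has rank $N/d$, we get $dN\leq N$, a contradiction.

If all eigenvalues of $X$ were always roots of $p$, each $\Phi_i$ would send projections to projections. By Choi's theorem \cite{Cho}, a unital completely positive map with $\Phi(P)^2=\Phi(P^2)$, for a Hermitian $P$, satisfies $\Phi(PA)=\Phi(P)\Phi(A)$ for all $A$. Projections span $M_d$, so every $\Phi_i$ would be multiplicative.
\end{proof}

\begin{rem}\label{examples}
Other block structures in Proposition \ref{expected} give other familiar polynomials. Given a graph, assign to each edge two blocks of size one, and let the corresponding columns of $V$ be the coordinate vectors of its endpoints. Let $A_0$ be diagonal, and let $A$ be the direct sum over the edges of the matrices $\left(\begin{smallmatrix}0&w_e\\w_e&0\end{smallmatrix}\right)$. Then $H$ is the multivariate matching polynomial of \cite{Ami}. Blocks of sizes $d,d',d,d'$, with $V=(I\ I)$ and $A$ a direct sum of two matrices $\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$, give the rectangular convolution of \cite{GM} in the variable $z^2$, up to a power of $z$.
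\end{rem}

\begin{rem}
The Berry--Esseen theorem of \cite{AP} now yields a statement about operator norms. Fix $d\geq2$ and a Hermitian $A$ with $\Tr A=0$ and $\Tr A^2=d-1$. Let $H_d$ be the Hermite polynomial, normalized as in \cite{AP}. A L\'evy distance smaller than $1/d$ bounds the distances between the ordered roots. Hence \cite[Proposition 3.3]{AP} and Theorem \ref{main} give
$$\Big\|\frac{\Phi_1(A)+\dots+\Phi_n(A)}{\sqrt n}\Big\|=\frac{\lmax(H_d)}{\sqrt d}+O(n^{-1/2}),$$
where for each $n$ we use the corresponding maps $\Phi_i$.
\end{rem}

We close with two limitations. Each contraction may square the size of the pencil, and we have not determined the least possible $N$ in Theorem \ref{main}. Also, although every root of the convolution is an eigenvalue of $X$, the argument identifies the position in the spectrum only of the largest and the smallest.

\end{document}
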